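# Hidden Bias and the Mann-Whitney-Wilcoxon Effect in Rosenbaum's Sensitivity Model: A Cornfield Inequality, Sharp Bounds and Their Computational Cost

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Doubly robust versions of the Mann-Whitney-Wilcoxon rank sum test (MWWRST) allow treatment effects to vary between subjects, but assume that every confounder is measured. We study their causal estimand under Rosenbaum's model of hidden bias of size $\Gamma$, leaving the effects unrestricted.

We first prove a Cornfield inequality. If hidden bias erases or reverses the direction of the covariate-adjusted effect, it changes the win odds by a factor of at most $\Gamma$, and this factor is best possible. We then determine the identified interval and the cost of estimating it. Suppose that the propensity score and the conditional outcome distribution functions are Hölder smooth of order $\beta\le1$ in $d$ covariates, with overlap and a covariate density bounded below. For fixed rational $\Gamma>1$ and $\beta$, the endpoints can be estimated at rate $n^{-\beta/(2\beta+d)}$. Under the randomized Gap Exponential Time Hypothesis, the best rate in polynomial time is only $(\log n)^{-1-\beta/d}$, up to a power of $\log\log n$. The lower bound holds even when the propensity score and the pairwise outcome regression are known constants.

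**KEYWORDS**

Cornfield Inequality, Functional Response Models, Maximum Cut, Partial Identification, Sensitivity Analysis, Win Odds

## 1. Introduction

The Mann-Whitney-Wilcoxon rank sum test (MWWRST) uses only the order of the outcomes, which makes it attractive for skewed data. Wu et al. (2014) [1] adapted it to observational studies by inverse probability weighting. Mao (2018) [2] and Zhang et al. (2019) [3] added outcome models to obtain double robustness. Chen et al. (2024) [4] developed asymptotic inference from a functional response model (FRM) for pairs of subjects. They emphasized that the relevant null hypothesis is equality of mean ranks, and that a constant treatment effect should not be assumed. These methods all rule out unmeasured confounding, so they do not say how much of it a finding can withstand.

For binary outcomes, that question is answered by the inequality of Cornfield et al. (1959) [5] and its refinement by Ding and VanderWeele (2016) [6]. For rank tests, the standard tool is Rosenbaum's sensitivity model [7, 8]. The classical analysis tests a sharp hypothesis, such as a constant effect. Under such a hypothesis the worst hidden bias can be found, asymptotically, one stratum at a time [9].

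Heterogeneous effects have mostly been studied for means. Fogarty (2020) [10] treated the sample average effect in matched pairs, and Yadlowsky et al. (2022) [11] bounded conditional and average effects in Rosenbaum's model. He and Li (2026) [12] bounded the conditional margins of an ordinal outcome in that model and passed the bounds through a copula. In the marginal sensitivity model of Tan (2006) [13], Dorn and Guo (2023) [14] and Dorn et al. [15] obtained sharp bounds and doubly valid inference. The MWWRST effect raises a different difficulty. It compares subjects with different covariates, so the worst bias in one stratum depends on the bias in all the others.

In this paper we obtain three results for this effect in Rosenbaum's model. The first is a sharp Cornfield inequality, which turns the confidence interval of [4] into a sensitivity analysis without further modeling. The second is a formula for the identified interval. The third shows that, under standard complexity assumptions, the interaction between strata separates statistical from computational feasibility. Over Hölder classes the endpoints are estimable at a polynomial rate, but only at a logarithmic rate in polynomial time. We find the exponent of that logarithmic rate when the smoothness is at most one. Gaps between statistical and computational rates are familiar in high dimensions [16]. This one occurs with a single covariate.

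Some ingredients are borrowed. Reweighting a distribution at a threshold is standard [11, 14, 17]. Reducing likelihood ratios to two-point laws is familiar from composition theorems in differential privacy [18]. Enumerating a few linear measurements to approximate a quadratic problem follows Frieze and Kannan (1999) [19].

Section 2 defines the effect and the model. Section 3 presents the bounds, and Section 4 treats their estimation. Section 5 illustrates the Cornfield inequality, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Causal Effect for the Rank Sum Test under Hidden Bias

We observe independent copies of $(\mathbf w,z,y)$. Here $\mathbf w$ is a covariate vector, $z\in\{0,1\}$ is the treatment, and $y=y_z$ for real potential outcomes $(y_1,y_0)$. We use the same symbol for a law and its distribution function. For independent $X\sim F$ and $Y\sim G$, let

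$$\omega(F,G)=\Pr(X<Y)+\tfrac12\Pr(X=Y).$$

The form $\omega$ is bilinear. It increases with the function $F$ and decreases with the function $G$, and

$$|\omega(F,G)-\omega(F',G')|\le\|F-F'\|_\infty+\|G-G'\|_\infty. \tag{1}$$

The causal effect of [1, 4] is $\delta=\omega(F_1,F_0)$, where $F_k$ is the law of $y_k$. The null hypothesis is $\delta=\frac12$, and $\delta/(1-\delta)$ is called the win odds.

Let $\pi(\mathbf w)=\Pr(z=1\mid\mathbf w)\in(0,1)$. Let $\mu_{\mathbf w}$ and $\nu_{\mathbf w}$ be the laws of the observed outcome given $\mathbf w$ among treated and control subjects. For two independent subjects $i$ and $j$, define

$$g(\mathbf w,\mathbf w')=\omega(\mu_{\mathbf w},\nu_{\mathbf w'}),\qquad \delta_a=E\,g(\mathbf w_i,\mathbf w_j).$$

The FRM of [4] is a model for $g$, and the doubly robust estimator targets the adjusted effect $\delta_a$. Without hidden bias, $\delta=\delta_a$.

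*Rosenbaum's model* with parameter $\Gamma>1$ assumes an unobserved variable $u$ such that $(y_1,y_0)\perp z\mid(\mathbf w,u)$. It requires $e(\mathbf w,u)=\Pr(z=1\mid\mathbf w,u)\in(0,1)$ to satisfy

$$\frac{e(\mathbf w,u)\{1-e(\mathbf w,u')\}}{e(\mathbf w,u')\{1-e(\mathbf w,u)\}}\le\Gamma\qquad\text{for all }\mathbf w,u,u'. \tag{2}$$

Nothing else is assumed about $u$ or about the joint law of $(y_1,y_0)$.

## 3. Bounds for the Mann-Whitney-Wilcoxon Effect

### *3.1. A Cornfield Inequality*

Each comparison involves two subjects, and hidden bias acts on both. It can therefore change the win odds by nearly $\Gamma^2$. Only the factor $\Gamma$ is available when the direction of the effect is at stake.

**Theorem 1.** Assume Rosenbaum's model, with any covariates and any outcome distributions.

1. If $\delta_a\le\frac12\le\delta$, then
$$\frac{\delta}{1-\delta}\le\Gamma\,\frac{\delta_a}{1-\delta_a}. \tag{3}$$
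If $\delta\le\frac12\le\delta_a$, the same holds with $\delta$ and $\delta_a$ exchanged. In particular,
$$\delta=\tfrac12\quad\text{implies}\quad\frac1{1+\Gamma}\le\delta_a\le\frac{\Gamma}{1+\Gamma}. \tag{4}$$
2. Every pair $0<\delta_a<\frac12\le\delta<1$ satisfying (3) strictly occurs in the model.
3. For arbitrary $\delta_a\in(0,1)$ and without the condition on direction, (3) holds with $\Gamma^2$ in place of $\Gamma$. No smaller constant suffices.

To test $\delta=\frac12$ under hidden bias, reject when a confidence interval for $\delta_a$ misses the interval in (4). The type I error is at most the noncoverage probability of that confidence interval. A doubly robust interval therefore gives a doubly robust sensitivity analysis.

### *3.2. Sharp Bounds*

Theorem 1 uses only $\delta_a$. To use the whole observed law, define for $c\in[1/\Gamma,1]$

$$\phi_c(x)=\min\{\Gamma cx,\ 1-c+cx\}\quad(0\le x\le1),\qquad \bar c=\frac1{\Gamma c}.$$

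The function $\phi_c$ is a distribution function on $[0,1]$, with slope $\Gamma c$ followed by slope $c$. It is $\Gamma$-Lipschitz in both $x$ and $c$. Put

$$\begin{aligned}F^c_{1\mathbf w}&=\pi(\mathbf w)\mu_{\mathbf w}+\{1-\pi(\mathbf w)\}\,\phi_c(\mu_{\mathbf w}),\\ F^c_{0\mathbf w}&=\{1-\pi(\mathbf w)\}\nu_{\mathbf w}+\pi(\mathbf w)\{1-\phi_{\bar c}(1-\nu_{\mathbf w})\}.\end{aligned} \tag{5}$$

**Theorem 2.** The values of $\delta$ compatible with the observed law and Rosenbaum's model form an interval containing $\delta_a$. Its upper endpoint is

$$\delta^+=\sup_{c(\cdot)}\ \omega\Big(E\,F^{c(\mathbf w)}_{1\mathbf w},\ E\,F^{c(\mathbf w)}_{0\mathbf w}\Big), \tag{6}$$

where $c(\cdot)$ ranges over measurable functions into $[1/\Gamma,1]$. The endpoint is attained if $\mathbf w$ takes finitely many values. The lower endpoint is one minus the value of (6) for the negated outcome.

One number $c(\mathbf w)$ governs both arms in (5). A choice that is extreme for one arm need not be extreme for the other, and the better choice depends on the choices made at other covariate values.

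## 4. Inference for the Sharp Bounds

By symmetry it is enough to treat $\delta^+$. Fix $d\ge1$, $L>0$, $\kappa\in(0,\frac12]$, and rational numbers $\Gamma>1$ and $\beta>0$. Call a function $\beta$-smooth if its partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Let $\mathcal P_\beta$ contain the observed laws satisfying these conditions:

- $\mathbf w$ has a density on $[0,1]^d$ that is at least $\kappa$.
- $\pi$ is $\beta$-smooth and $\kappa\le\pi\le1-\kappa$.
- For every $y$, the functions $\mathbf w\mapsto\mu_{\mathbf w}(y)$ and $\mathbf w\mapsto\nu_{\mathbf w}(y)$ are $\beta$-smooth.

The risk of an estimator is $\mathcal R_n=\sup_{\mathcal P_\beta}E|\widehat\delta_n-\delta^+|$. A *polynomial-time estimator* is a randomized Turing machine whose running time is polynomial in $n$. It may read the treatments, the outcome ranks, and binary digits of the covariates and outcomes.

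The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) [20, 21] asserts the following for some $\eta>0$. No randomized algorithm with running time $2^{\eta m}$ and success probability $2/3$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\eta m$ clauses.

**Theorem 3.** There is a constant $C$, depending only on $(d,L,\kappa,\Gamma,\beta)$, for which the following hold.

1. If $\beta\le1$, some estimator has $\mathcal R_n\le Cn^{-\beta/(2\beta+d)}$.
2. If $\beta\le1$, some polynomial-time estimator has, for all large $n$,
$$\mathcal R_n\le C\left\{\frac{(\log\log n)^5}{\log n}\right\}^{1+\beta/d}.$$
3. Under Gap-ETH, every polynomial-time estimator has
$$\limsup_{n\to\infty}\ (\log n)^{1+\beta/d}\,\mathcal R_n>0.$$
4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator has $\mathcal R_n=O(n^{-a})$ for any $a>0$.

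Parts 3 and 4 also hold for $\beta>1$. They remain true on a subclass in which $\mathbf w$ is uniform, $\pi\equiv\frac12$, and $g$ is a known constant.

On that subclass both working models of [4] are correct and $\delta_a$ is known exactly. For $\beta>1$, part 1 applies with smoothness one, so the gap between polynomial and logarithmic rates persists. The obstacle also affects the null hypothesis itself, even without sampling error.

**Theorem 4.** Fix a rational $\Gamma>1$. Given a finitely supported observed law with rational values and probabilities and with $\pi\equiv\frac12$, it is NP-hard to decide whether $\delta=\frac12$ is compatible with Rosenbaum's model.

## 5. Application

Consider a hypothetical study with $\widehat\delta_a=0.35$ and an upper confidence limit of $0.40$. By Theorem 1, the conclusion $\delta<\frac12$ withstands every hidden bias with $\Gamma<0.60/0.40=1.5$. By part 2 of that theorem, no larger threshold follows from the confidence limit alone.

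Allowing heterogeneous effects matters here. Suppose there are no covariates and $y_1=y_0$. Then $\mu\le\phi_c(\nu)$ for some $c$ (Appendix, Section 1), and concavity of $\phi_c$ gives

$$\delta_a\le\max_c\int_0^1\phi_c(x)\,dx=\frac{\sqrt\Gamma}{1+\sqrt\Gamma}.$$

The same bound holds for $1-\delta_a$. In that setting the sharp null would be rejected for all $\Gamma<1.5^2=2.25$. This larger threshold does not carry over to the null of equal mean ranks.

## 6. Discussion

The doubly robust MWWRST admits a simple sensitivity analysis that does not require a constant effect. The identified interval can be much more informative, but in the worst case it is expensive to approach. For a difference of means, the analogue of (6) can be maximized separately at each covariate value. The hardness found here comes from comparing subjects across strata.

The hard distributions are smooth in the covariates but finely interleaved in the outcome, and smooth outcome densities may make the problem easier. We have not determined the polynomial-time exponent for $\beta>1$, and we do not claim that the rate in Theorem 3(1) is optimal. Finally, the examples approaching equality in (3) have propensity scores near zero, so known overlap may permit a smaller factor.

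## Appendix A

We prove Theorems 1 to 4. The constant $C$ may change from line to line and depends only on the fixed parameters.

### 1. Likelihood ratios

The law of $u$ given $(\mathbf w,z=0)$ has density $\pi(1-e)/\{(1-\pi)e\}$ with respect to its law given $(\mathbf w,z=1)$. Let $c=c(\mathbf w)$ be the conditional essential infimum of this density. By (2), the density lies in $[c,\Gamma c]$. It has mean one, so $1/\Gamma\le c\le1$. Since $(y_1,y_0)\perp z\mid(\mathbf w,u)$, we obtain two facts:

(i) The law of $y_1$ given $(\mathbf w,z=0)$ has a density $\ell_1(\mathbf w,\cdot)\in[c,\Gamma c]$ with respect to $\mu_{\mathbf w}$.

(ii) The law of $y_0$ given $(\mathbf w,z=1)$ has a density $\ell_0(\mathbf w,\cdot)\in[\bar c,\Gamma\bar c]$ with respect to $\nu_{\mathbf w}$.

### 2. Proof of Theorem 1

#### 2.1. Reduction to two-point laws

Take independent pairs $(\mathbf w,X)$ and $(\mathbf w',Y)$, with covariates from the population, $X\sim\mu_{\mathbf w}$ and $Y\sim\nu_{\mathbf w'}$. Put $I=1\{X<Y\}+\frac12 1\{X=Y\}$ and

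$$V=\pi(\mathbf w)+\{1-\pi(\mathbf w)\}\ell_1(\mathbf w,X),\qquad V'=1-\pi(\mathbf w')+\pi(\mathbf w')\ell_0(\mathbf w',Y).$$

Then $\delta_a=EI$ and $\delta=E(VV'I)$. Hence $\delta-\lambda\delta_a\le E(VV'-\lambda)_+$ for every $\lambda>0$.

Let $\zeta_c$ denote a variable with mean one and values in $\{c,\Gamma c\}$. Given $\mathbf w$, the variable $\ell_1$ is dominated in convex order by $\zeta_{c(\mathbf w)}$. By Jensen's inequality, $V$ is then dominated by a variable that equals $1$ with probability $\pi(\mathbf w)$ and $\zeta_{c(\mathbf w)}$ otherwise. The same reasoning applies to $V'$. Since $(vv'-\lambda)_+$ is convex in each argument,

$$\delta-\lambda\delta_a\le E(V_*V_*'-\lambda)_+. \tag{7}$$

Here $V_*$ and $V_*'$ are independent. With $p=1-E\pi(\mathbf w)$, the variable $V_*$ is drawn from a mixture of the laws of the $\zeta_c$ with probability $p$, and equals $1$ otherwise. The variable $V_*'$ has the same form with probability $1-p$.

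#### 2.2. The main inequality

Put $\gamma=1-1/\Gamma$ and $t_*=\sqrt\Gamma/(1+\sqrt\Gamma)$. For $t\in[\frac12,t_*]$, let $\lambda=\Gamma(1-\gamma t)^2$. Then $\lambda\ge1$, with equality at $t=t_*$. We claim that every pair of the form just described satisfies

$$E(V_*V_*'-\lambda)_+\le\gamma t^2. \tag{8}$$

By linearity, it suffices to treat fixed $c$ and $c'$. Let $q=\Pr(\zeta_c=\Gamma c)$ and $x=\Gamma cq\in[0,1]$, so that $c=1-\gamma x$. Define $q'$ and $x'$ in the same way. Direct expansion gives

$$x-\lambda q=\gamma t^2-\frac{\gamma(x-t)^2}{1-\gamma x}. \tag{9}$$

Since $c\le\lambda$ and $|x-t|\le t$, it follows that

$$a:=E(\zeta_c-\lambda)_+=(x-\lambda q)_+\le\gamma\{t^2-(x-t)^2\}.$$

The analogous bound holds for $a'=E(\zeta_{c'}-\lambda)_+$.

Next consider $b=E(\zeta_c\zeta_{c'}-\lambda)_+$, with independent factors. If $\Gamma cc'\le\lambda$, only the event that both factors are high can contribute. Thus

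$$b\le qq'(\Gamma^2cc'-\Gamma cc')=\gamma xx'\le2\gamma\{t^2+(x-t)(x'-t)\}.$$

The last inequality is equivalent to $(2t-x)(2t-x')\ge0$.

If $\Gamma cc'>\lambda$, the contributing event is that at least one factor is high. Inclusion and exclusion, together with (9), give

$$b=(x-\lambda q)+(x'-\lambda q')-qq'(\Gamma^2cc'-\lambda)\le2\gamma t^2.$$

In both cases $b\le2\gamma\{t^2+|x-t||x'-t|\}$. The left side of (8) therefore equals

$$p^2a+(1-p)^2a'+p(1-p)b\le\gamma t^2-\gamma\{p|x-t|-(1-p)|x'-t|\}^2,$$

which proves the claim.

#### 2.3. Conclusion

Let $\widetilde E$ denote expectation after reweighting by $V_*V_*'$. Under this measure, $(1/V_*,1/V_*')$ again has the form covered by (8). Hence

$$E(V_*V_*'-\lambda^{-1})_+=1-\lambda^{-1}+\lambda^{-1}\widetilde E\Big(\frac1{V_*V_*'}-\lambda\Big)_+\le1-\lambda^{-1}+\lambda^{-1}\gamma t^2.$$

Applying (7) at $\lambda$ and at $\lambda^{-1}$ yields

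$$\delta\le\lambda\delta_a+\gamma t^2,\qquad 1-\delta_a\le\lambda(1-\delta)+\gamma t^2. \tag{10}$$

Suppose $\delta_a\le\frac12\le\delta$. At $t=t_*$, (10) gives $\delta-\delta_a\le2t_*-1$. So at least one of $\delta$ and $1-\delta_a$ lies in $[\frac12,t_*]$.

If $\delta$ does, take $t=\delta$ in the first inequality. This gives $\delta\le\Gamma(1-\gamma\delta)\delta_a$, which is (3). Otherwise take $t=1-\delta_a$ in the second inequality, which again gives (3). Negating the outcomes proves the other direction of part 1.

For part 2, let $T_\Gamma(x)=\Gamma x/\{1+(\Gamma-1)x\}$. Use no covariates, $y_0=0$ and $u=y_1\in\{-1,1\}$. Let $y_1=-1$ have probability $\delta_a$ given $z=1$, and probability $T_\Gamma(\delta_a)$ given $z=0$. Then (2) holds and $\delta=\pi\delta_a+(1-\pi)T_\Gamma(\delta_a)$. Varying $\pi$ gives every required value.

For part 3, condition on $(\mathbf w,\mathbf w')$. The variable $VV'$ has mean one, and its values differ by a factor of at most $\Gamma^2$. Therefore $E(VV'I\mid\mathbf w,\mathbf w')\le T_{\Gamma^2}\{g(\mathbf w,\mathbf w')\}$, and concavity gives $\delta\le T_{\Gamma^2}(\delta_a)$.

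To see that $\Gamma^2$ is needed, take two equally likely strata. Treated outcomes equal $3$, except that they equal $0$ with probability $q$ in the first stratum. Control outcomes equal $-1$, except that they equal $1$ with probability $q$ in the second. Then $\delta_a=q^2/4$. Apply the preceding construction to the nonconstant outcome in each stratum, and let the two propensities tend to $0$ and $1$. Then $\delta\to T_\Gamma(q)^2/4$, and the ratio of odds tends to $\Gamma^2$ as $q\to0$. ∎

### 3. Proof of Theorem 2

By (i), the distribution function of $y_1$ given $(\mathbf w,z=0)$ is at most $\phi_c(\mu_{\mathbf w})$. By (ii), the survival function of $y_0$ given $(\mathbf w,z=1)$ is at most $\phi_{\bar c}(1-\nu_{\mathbf w})$. Monotonicity of $\omega$ gives $\delta\le\delta^+$.

Conversely, fix $c(\cdot)$. Let $u$ be uniform on $(0,1)$ given $(\mathbf w,z=1)$, and let it have distribution function $\phi_c$ given $(\mathbf w,z=0)$. Then (2) holds. Using quantile functions, set

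$$y_1=\mu_{\mathbf w}^{-1}(u),\qquad y_0=\nu_{\mathbf w}^{-1}\{\phi_c(u)\}.$$

This reproduces the observed law. Since $\phi_c^{-1}(x)=1-\phi_{\bar c}(1-x)$, the conditional laws of the potential outcomes are exactly (5). Every value of the objective in (6) is therefore attained.

Now replace $\phi_c(x)$ in this construction by $(1-t)x+t\phi_c(x)$ for $0\le t\le1$. Condition (2) still holds. By (1), $\delta$ varies continuously with $t$, and it equals $\delta_a$ at $t=0$. The same argument for the negated outcome shows that the compatible values form the stated interval. With finitely many strata, the supremum is attained by compactness. ∎

### 4. Proof of Theorem 3, parts 1 and 2

#### 4.1. A histogram estimator

Divide $[0,1]^d$ into $J=h^{-d}$ dyadic cubes. Let $p_j,\pi_j,\mu_j,\nu_j$ be the probability, the propensity and the two outcome laws of cube $j$. We call such a list a *table*. Define $F^c_{kj}$ by (5). The *value* of the table is the supremum of

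$$\omega\Big(\sum_jp_j\int F^c_{1j}\,x_j(dc),\ \sum_jp_j\int F^c_{0j}\,x_j(dc)\Big) \tag{11}$$

over probability measures $x_1,\dots,x_J$ on $[1/\Gamma,1]$.

Because $\mathbf w$ has a density, every $x_j$ is the conditional law of some $c(\mathbf w)$ in cube $j$. By smoothness and (1), the value of the population table is within $Ch^\beta$ of $\delta^+$. By (1) again, replacing the table by its empirical version changes the value by at most

$$C\sum_j\Big\{|\widehat p_j-p_j|+p_j\big(|\widehat\pi_j-\pi_j|+\|\widehat\mu_j-\mu_j\|_\infty+\|\widehat\nu_j-\nu_j\|_\infty\big)\Big\}.$$

Entries with no observations are filled in arbitrarily. Overlap and the Dvoretzky-Kiefer-Wolfowitz inequality bound the expectation by $C\sum_j\sqrt{p_j/n}\le C\sqrt{J/n}$. Taking $h\asymp n^{-1/(2\beta+d)}$ proves part 1.

For part 2, choose a power of $1/4$ satisfying

$$\varepsilon\asymp\{(\log\log n)^5/\log n\}^{1+\beta/d}.$$

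Put $l=\log(1/\varepsilon)$ and take $h\asymp\varepsilon^{1/\beta}$, so that $J$ is polylogarithmic in $n$. For large $n$, with probability at least $1-\varepsilon$, every entry of the empirical table has error at most $\varepsilon/J$. On this event its value is within $C\varepsilon$ of $\delta^+$. Grouping neighboring cubes also gives the following property.

**(N)** For each $r\in[\varepsilon,1]$, each of the families $\{\widehat\mu_j\}$ and $\{\widehat\nu_j\}$ contains a $Cr$-net, in the supremum norm, of size at most $Cr^{-d/\beta}$.

We now approximate the value of a table satisfying (N), and drop the hats.

#### 4.2. A low-dimensional approximation

Partition the line into at most $C/\varepsilon$ intervals, each of which is a single point or has mass at most $\varepsilon$ under $\sum_jp_j\mu_j$. Treat outcomes in the same interval as tied. This changes (11) by at most $\Gamma\varepsilon$, because $F^c_{1j}\le\Gamma\mu_j$ as measures. It also preserves (N).

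Restrict $c$ to a grid $\mathcal C$ of at most $C/\varepsilon$ points, at a further cost of $C\varepsilon$. The objective (11) is now a quadratic function $\Omega(x)$ on a product of simplices.

Add empty outcome categories until their number is a power of two. For a signed measure $m$ on the categories, let $\Phi m$ be the vector of its masses on all dyadic intervals, including singletons. Two distinct categories are separated at exactly one node $I$ of the dyadic tree, so

$$\omega(m,m')=\sum_I m(I_{\rm left})m'(I_{\rm right})+\tfrac12\sum_y m\{y\}m'\{y\}.$$

Let $\|m\|_\infty$ be the largest absolute cumulative sum of $m$, and let $\|m\|_1$ be its total variation. The tree has $O(l)$ levels, and hence

$$|\omega(m,m')|\le\|\Phi m\|^2+\|\Phi m'\|^2,\qquad\|\Phi m\|^2\le Cl\,\|m\|_\infty\|m\|_1. \tag{12}$$

Put $v_{jc}=(\Phi F^c_{1j},\Phi F^c_{0j})$ and $\eta=\varepsilon^{\beta/(\beta+d)}$.

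**Lemma 1.** There is a linear space $\mathcal V$ of dimension at most $Cl\eta^{-d/\beta}$ such that every $v_{jc}$ is within Euclidean distance $Cl^{3/2}\sqrt\eta$ of $\mathcal V$.

*Proof.* Each $F^c_{1j}$ is a linear combination, with bounded coefficients, of $\mu_j$ and $\min(\mu_j,q)$ for some $q\in[0,1]$. The same is true of $F^c_{0j}$ with $\nu_j$. It therefore suffices to treat the $\mu_j$.

Let $s_0$ be the least integer with $2^{-s_0}\le\eta$. Successive linear interpolation on dyadic grids gives

$$\min(x,q)=qx+\sum_{s=0}^{s_0-1}a_s\Lambda_s(x)+\mathrm{rem}(x),\qquad0\le a_s\le\tfrac12.$$

Here $\Lambda_s$ is the tent with slopes $\pm1$ on the dyadic interval of length $2^{-s}$ containing $q$. The remainder has supremum and variation at most $C\eta$.

At level $s$, choose $\mu$ in the net given by (N) at radius $r=2^s\eta$, with $\|\mu_j-\mu\|_\infty\le C2^s\eta$. The function $\Lambda_s(\mu_j)-\Lambda_s(\mu)$ has supremum at most $C2^s\eta$. Its variation is at most $2^{1-s}$, because distribution functions are monotone. By (12), its image under $\Phi$ has norm at most $C\sqrt{l\eta}$. The same bound holds for $\mathrm{rem}(\mu_j)$, and for the difference between $\mu_j$ and its level-zero net element.

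Take the span of the images of the level-zero net elements and of all level-$s$ tents composed with level-$s$ net elements. Since $d/\beta\ge1$, its dimension is at most

$$C\sum_{s<s_0}2^s(2^s\eta)^{-d/\beta}\le Cl\eta^{-d/\beta}.$$

Adding the $O(l)$ errors proves the lemma. ∎

#### 4.3. The algorithm

Let $v(x)=\sum_{j,c}p_jx_{jc}v_{jc}$, and let $\mathcal U$ be its range, which is convex. Put $\rho=\sqrt\varepsilon$, and let $\mathcal T$ be the set of vectors in $\mathcal U-\mathcal U$ of norm at most $\rho$.

For a standard Gaussian vector $\xi$, split inner products along $\mathcal V$ and its orthogonal complement. In the complement, the maximum over $x$ separates over $j$. Lemma 1 and the usual bound for a maximum of Gaussian variables give

$$E\sup_{v\in\mathcal T}|\langle\xi,v\rangle|\le\rho\sqrt{\dim\mathcal V}+C\sqrt{\log|\mathcal C|}\;l^{3/2}\sqrt\eta\le Cl^2\sqrt\eta.$$

Let $G$ have $K$ rows and independent uniform $\pm1$ entries. The matrix deviation inequality [22, Theorem 9.1.1] states that, for an absolute constant $C$,

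$$E\sup_{v\in\mathcal T}\big|\,\|Gv\|-\sqrt K\|v\|\,\big|\le C\,E\sup_{v\in\mathcal T}|\langle\xi,v\rangle|.$$

Take $K$ to be a sufficiently large constant times $l^4\eta/\varepsilon$. By Markov's inequality, with probability at least $3/4$, the supremum on the left is at most $\rho\sqrt K/2$. The set $\mathcal U-\mathcal U$ is convex and contains zero. On this event, rescaling shows that each of its vectors of norm at least $\rho$ has $\|Gv\|_\infty\ge\rho/2$.

Every coordinate of $Gv(x)$ lies in $[-Cl,Cl]$. Cover this box by cubes of side $\rho/3$. The points $x$ mapped into one cube form a polytope, on which $v(x)$ has diameter at most $\rho$.

For each nonempty polytope, find a point $x_0$ in it by linear programming. Then maximize the linearization of $\Omega$ at $x_0$ over the polytope by a second linear program. By (12), the linearization is within $\rho^2$ of $\Omega$ there. The best value of $\Omega$ among these maximizers is thus within $2\varepsilon$ of the global maximum.

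The output never exceeds that maximum. Keeping the best of $O(l)$ independent runs therefore reduces the failure probability to $\varepsilon$. The number of cubes is

$$(Cl/\rho)^K\le\exp\{C\varepsilon^{-d/(d+\beta)}l^5\}\le n^C.$$

All the linear programs have rational data of polynomial size. The resulting estimator lies in $[0,1]$ and has risk at most $C\varepsilon$, which proves part 2. ∎

### 5. Proof of Theorem 3, parts 3 and 4, and of Theorem 4

We use two standard facts about the maximum cut of $N$-vertex graphs whose degree is at most a suitable constant $D_0$. Computing its size is NP-hard. Under Gap-ETH, there is also an $\eta_0>0$ such that no randomized algorithm with running time $2^{\eta_0N}$ approximates its size within $\eta_0N$ with probability $2/3$. Both follow from the linear-size, gap-preserving reductions in [23, 24].

#### 5.1. Encoding a graph in pairwise comparisons

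Consider such a graph, with adjacency matrix $M$, edge set $\mathcal E$ and maximum cut size $\mathrm{MC}$. Put

$$S=\begin{pmatrix}M&-M\\-M&M\end{pmatrix}.$$

Each row of $S$ sums to zero and has at most $D=2D_0$ nonzero entries. For $s\in[-1,1]^{2N}$, write $r_i=(s_i-s_{N+i})/2$. Then $s^\top Ss=8\sum_{\{i,j\}\in\mathcal E}r_ir_j$. This expression is multilinear in $r$, so

$$\min_s s^\top Ss=8(|\mathcal E|-2\,\mathrm{MC}). \tag{13}$$

The minimum is attained at signs satisfying $s_{N+i}=-s_i$.

Let $\mathbf w$ be uniform and let $\pi\equiv\frac12$. Divide $[0,1]^d$ into $k$ equal cubes, where $2N\le k\le2^{d+1}N$. Fix a nonzero piecewise polynomial bump $\psi$ with rational coefficients and knots and with values in $[0,1]$. Require it to have $\lceil\beta\rceil$ continuous derivatives, and support of volume at most $\frac12$ inside the open unit cube. Let $t(\mathbf w)$ be a rescaled copy of $\psi$, of the same height, on each of the first $2N$ cubes, and zero elsewhere.

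An outcome in a *region* is a pair (round, position), ordered lexicographically. The round is uniform on $\{1,\dots,R\}$ and independent of the position. We define three laws on a region.

- For $\mathbf w$ in cube $i$, the law $\xi_{\mathbf w}$ has position uniform on $\{-i,i\}$ with probability $t(\mathbf w)$. Otherwise the position is $0$.
- For $\mathbf w'$ in cube $j$, the laws $\xi^\pm_{\mathbf w'}$ have one component for each $i$ with $S_{ij}\ne0$. That component has probability $t(\mathbf w')/D$ and position uniform on $\{-i\pm S_{ij}/2,\ i\pm S_{ij}/2\}$. Otherwise the position is $0$.

Within one round, comparing a component of $\xi_{\mathbf w}$ with a component of $\xi^\pm_{\mathbf w'}$ gives $\frac12$ unless they have the same index $i$. In that case it gives $\frac12\pm S_{ij}/4$. Therefore

$$\omega(\xi_{\mathbf w},\xi^\pm_{\mathbf w'})=\tfrac12\pm H(\mathbf w,\mathbf w'),\qquad H(\mathbf w,\mathbf w')=\frac{t(\mathbf w)t(\mathbf w')S_{ij}}{4DR}.$$

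The function $H$ integrates to zero in either argument, and $|H|\le\frac14$.

Put $\alpha=1/(\Gamma+1)$. Let $\theta>0$ be a small rational number, chosen below to depend only on $\Gamma$. Place two regions and four points on the line in the following increasing order, with the masses shown.

| | Region I | $a_1$ | $a_2$ | Region II | $a_3$ | $a_4$ |
|---|---|---|---|---|---|---|
| $\mu_{\mathbf w}$ | $\alpha\theta\,\xi_{\mathbf w}$ | $0$ | $\alpha(1-2\theta)$ | $\alpha\theta\,\xi_{\mathbf w}$ | $0$ | $1-\alpha$ |
| $\nu_{\mathbf w}$ | $\alpha\theta\,\xi^-_{\mathbf w}$ | $1-\alpha-\alpha\theta$ | $0$ | $\alpha\theta\,\xi^+_{\mathbf w}$ | $\alpha(1-\theta)$ | $0$ |

The total mass of each round does not depend on $\mathbf w$. For fixed $y$, each of $\mu_{\mathbf w}(y)$ and $\nu_{\mathbf w}(y)$ is therefore a constant plus a sum of disjoint bumps of height at most $1/R$. Taking $R\asymp k^{\beta/d}$ with a sufficiently large constant puts this law in $\mathcal P_\beta$.

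**Lemma 2.** For sufficiently small $\theta$, the function $g$ is a constant that does not depend on the graph. Moreover,

$$\delta^+=f_*+\kappa_1\frac{2\,\mathrm{MC}-|\mathcal E|}{Rk^2}, \tag{14}$$

where $f_*$ and $\kappa_1>0$ are rational constants that do not depend on the graph.

*Proof.* We first restrict the range of $c$. Put $c_0=2/(\Gamma+1)$ and $c_1=(\Gamma+1)/(2\Gamma)$. Then $c_0<c_1$, and the map $c\mapsto\bar c$ exchanges them. For $c\in[c_0,c_1]$, the kink of $\phi_c$ lies in $[\alpha,\frac12]$.

Let $c^*$ be the point of $[c_0,c_1]$ nearest to $c$. Since $\Gamma\alpha=1-\alpha$,

$$\phi_{c^*}(\alpha)-\phi_c(\alpha)=(1-\alpha)|c-c^*|,\qquad\phi_{c^*}(x)-\phi_c(x)\ge-\Gamma x|c-c^*|\quad(x\le\alpha).$$

Replace $c$ by $c^*$ in the treated arm, holding the control arm fixed. We have $\mu_{\mathbf w}=\alpha$ at $a_3$ and $\mu_{\mathbf w}=\alpha\theta$ at $a_1$. Every control law in (5) gives mass at least $\alpha(1-\theta)/2$ to $a_3$, and at most $2\Gamma\alpha\theta$ to the two regions. The objective in (6) therefore increases by at least

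$$\tfrac12E|c-c^*|\,\big\{(1-\alpha)\alpha(1-\theta)/2-\Gamma\alpha\theta-2\Gamma^2\alpha\theta\big\}.$$

This is nonnegative for small $\theta$.

Next make the same replacement in the control arm, which moves $\bar c$ to its nearest point $\bar c^{\,*}$ in $[c_0,c_1]$. The observed control survival function is $\alpha$ at $a_2$ and zero at $a_4$. Every treated law in (5) gives mass at least $\alpha(1-2\theta)/2$ to $a_2$, and at most $2\Gamma\alpha\theta$ to the regions. The objective increases by at least

$$\tfrac12E|\bar c-\bar c^{\,*}|\,\big\{(1-\alpha)\alpha(1-2\theta)/2-2\Gamma^2\alpha\theta\big\},$$

which is again nonnegative for small $\theta$. We may thus assume $c(\mathbf w)\in[c_0,c_1]$.

For $c$ and $c'$ in this range, put

$$m_1=\frac\alpha2(1+\Gamma c),\qquad m_2=\frac\alpha2\Big(1+\frac1{c'}\Big),\qquad m_3=\frac\alpha2\Big(1+\frac1{\Gamma c'}\Big).$$

Under (5), the treated mass below $a_4$ is rescaled from $\alpha$ to $m_1$. The control mass above $a_1$ is rescaled from $\alpha$ to $m_2$, and the control mass in Region I from $\alpha\theta$ to $m_3\theta$. Summing over the locations gives

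$$\omega(F^c_{1\mathbf w},F^{c'}_{0\mathbf w'})=m_1\Big\{\theta+\Big(1-\theta-\frac{\theta^2}2\Big)m_2-\frac{\theta^2}2m_3+\theta^2(m_2-m_3)H(\mathbf w,\mathbf w')\Big\}. \tag{15}$$

The observed function $g$ is the same expression with $m_1=m_2=m_3=\alpha$. It is therefore constant.

The expression in braces in (15) equals $b_0+(b_1+b_2H)/c'$. Here $b_2=\alpha\theta^2(1-1/\Gamma)/2$, and $b_0,b_1\to\alpha/2$ as $\theta\to0$. For small $\theta$ it is increasing in $1/c'$.

Define $A,B>0$ by $A+B=\Gamma c_1$ and $A-B=\Gamma c_0$. Write $\Gamma c(\mathbf w)=A+Bs(\mathbf w)$ with $|s|\le1$. Convexity gives $1/c\le A-Bs$, with equality when $s=\pm1$. Since $H$ has zero margins, the objective in (6) is at most

$$f(Es)-\frac{\alpha b_2B^2}2\iint s(\mathbf w)s(\mathbf w')H(\mathbf w,\mathbf w')\,d\mathbf w\,d\mathbf w', \tag{16}$$

where

$$f(x)=\frac\alpha2(1+A+Bx)\{b_0+b_1(A-Bx)\}.$$

Equality holds for sign-valued $s$. The quadratic $f$ is concave, and its maximizer $s_*$ tends to zero with $\theta$. Choose $\theta$ so that $|s_*|<\frac12$ as well, and put $f_*=f(s_*)$.

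Let $s_i$ be the $t$-weighted average of $s$ on cube $i$. The double integral in (16) equals

$$\frac{(\int\psi)^2}{4DRk^2}\sum_{i,j}S_{ij}s_is_j.$$

Together with (13), this proves the upper bound in (14), with $\kappa_1=\alpha b_2B^2(\int\psi)^2/D$.

For equality, give $s$ the optimal signs from (13) on the supports of the bumps. These contribute zero to $Es$, because $s_{N+i}=-s_i$. The remaining set has volume at least $\frac12$, so signs can be chosen there to make $Es=s_*$. ∎

#### 5.2. Lower bounds for estimation

A sample of size $n$ from this law can be simulated in time polynomial in $n$ and $N$. To do so, generate more covariate digits than the estimator can read, and round the outcome probabilities to polynomially many digits. The input that the estimator sees then has the correct law up to total variation $o(1)$.

Suppose a polynomial-time estimator has $\mathcal R_n=o\{(\log n)^{-1-\beta/d}\}$ on these laws. Take $n=\lfloor2^{aN}\rfloor$, with $a>0$ so small that simulation and estimation together take time at most $2^{\eta_0N}$ for large $N$. By Markov's inequality, its error is $o(N^{-1-\beta/d})$ with probability tending to one, uniformly over graphs.

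Since $Rk^2\asymp N^{2+\beta/d}$, equation (14) then determines $\mathrm{MC}$ within $o(N)$. This contradicts Gap-ETH and proves part 3.

If instead $\mathcal R_n=O(n^{-a})$, take $n$ to be a sufficiently high power of $N$. Equation (14) and rounding recover $\mathrm{MC}$ exactly in randomized polynomial time. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$ and proves part 4. ∎

#### 5.3. Proof of Theorem 4

Repeat the construction with $R=1$ and a discrete covariate. Use $k=2N$ equally likely strata with $t=1$ and total mass $\frac12$. Add two strata with $t=0$ and masses $(\frac12\pm s_*)/2$. The proof of Lemma 2 applies with $\int\psi$ replaced by $\frac12$. Equality is attained by giving the two added strata the signs $+1$ and $-1$.

It is NP-hard to decide whether $\mathrm{MC}\ge K$ for a given integer $K\in[|\mathcal E|/2,|\mathcal E|]$. Let $\tau$ be the right side of (14) with $K$ in place of $\mathrm{MC}$. Then $0\le\tau\le2$ for small $\theta$. The adjusted effect is at most $f_*\le\tau$, because it is the same as for the empty graph, whose upper bound is $f_*$.

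Scale this population to mass $\frac14$, and add two strata with $\pi=\frac12$ and deterministic outcomes. In both, the control outcome lies below all the earlier outcomes. The first has mass $\frac12-\tau/16$ and a treated outcome below every control outcome. The second has the remaining mass and a treated outcome above every control outcome.

By (5), hidden bias leaves deterministic outcomes unchanged. The enlarged population therefore has adjusted effect at most $\frac12$, and its upper endpoint is

$$\frac12+\frac{\delta^+-\tau}{16},$$

where $\delta^+$ is given by (14). By Theorem 2, the value $\frac12$ is compatible with this law exactly when $\mathrm{MC}\ge K$. ∎
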